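# Asynchronous Matrix Balancing under Bounded Delays: Exponential Worst-Case Time, and Polynomial Time with Capped Steps

Claude

*Autonomous unpublished manuscript*

Abstract— **We study how long the asynchronous matrix balancing algorithm of Mai and Battou needs to make row and column sums approximately equal. Their experiments suggested that this time is not exponential in the matrix size $N$. We show that in the worst case it is. For every step size in $(0,1)$, there are matrices and schedules on which the imbalance stays above a constant for $\exp(\Omega(N^{1/8}))$ iterations. The delays and update gaps are bounded by large constants that depend only on the step size, and $\log\kappa\le N$, where $\kappa$ is the sum of the entries divided by the smallest positive entry. We also show that capping each step at a constant length removes the obstruction. For all step sizes in $(0,1)$ and all bounded delays and update gaps, the capped algorithm is $\epsilon$-balanced in the $\ell_1$ sense at all but $O(\epsilon^{-p}\log\kappa)$ iterations. Here $p$ and the implied constant depend on the step sizes, the cap and the asynchrony bounds, but not on the matrix. Both results carry over to the allocation of curing resources in a susceptible-infected-susceptible epidemic model.**

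## I. Introduction

Balancing a nonnegative matrix $A$ means finding a positive diagonal matrix $X$ such that every row sum of $XAX^{-1}$ equals the matching column sum. Osborne's iteration [2], which corrects one row-column pair at a time, is the standard preconditioner for eigenvalue computations. Mai and Battou [1] gave a relaxed version for a network of processors that update at arbitrary times using outdated information. Each processor may choose any step size in $(0,1)$ without knowing the delays, and the iterates still converge geometrically.

The bound on the convergence time in [1] is exponential in $N$. Its authors measured the time needed to reduce the imbalance by a fixed factor, and their experiments suggested that the true dependence is not exponential. The sequential algorithm has since been shown to run in near-linear time on every balanceable matrix [5]. This leaves a basic question: is balancing still efficient, on every matrix, when it is asynchronous and its step sizes are not tuned to the delays?

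Contributions: The answer is negative for the algorithm of [1], and positive after a one-line change.

(i) We cap the length of each step at an arbitrary constant. For any step sizes in $(0,1)$ and any bounded asynchrony, the number of iterates that are not $\epsilon$-balanced is then $O(\epsilon^{-p}\log\kappa)$, with constants independent of the matrix (Theorem 1). For fixed accuracy, step sizes, cap and asynchrony bounds, the work is *near-linear* in the number of nonzero entries.

(ii) Without the cap, for every step size there are constant asynchrony bounds under which the algorithm can stay *far from balance for $\exp(\Omega(N^{1/8}))$ consecutive iterations* (Theorem 2). The schedule is adversarial, but messages arrive in order and only twenty edges have any delay.

(iii) We obtain the same contrast for the cost of the curing rates in the epidemic control problem of [1] (Corollary 1).

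Section II discusses earlier work and Section III sets up the model. Sections IV and V prove the upper and lower bounds. Section VI treats epidemic control.

## II. Related Work

Ostrovsky, Rabani and Yousefi [3] proved polynomial bounds for Osborne's iteration in $\ell_p$ norms. Altschuler and Parrilo [4] obtained near-linear time for random update orders. Cai, Altschuler and Diakonikolas [5] showed that $O(\epsilon^{-2}\log\kappa)$ cycles suffice for the original cyclic order, with a parallel version that requires a graph coloring. These analyses use the fact that every update decreases a convex potential. With outdated information this fails.

General asynchronous theory usually restores descent by making the step size small relative to the delay; see [6, §7.5]. Rates without such tuning are known for maximum-norm contractions [8], which the balancing map is not. They are also known for a master-worker scheme whose random choice of coordinates is independent of the delays [9]. For maximum-norm nonexpansive iterations, including network flow relaxation, Tseng, Bertsekas and Tsitsiklis [7] proved convergence for every strict relaxation, without a rate. The closest work is [1], whose rate comes from a bound for consensus with delays [10]. We know of no earlier superpolynomial lower bound on the time this algorithm needs to reduce the imbalance under constant asynchrony bounds, and of no matrix-independent rate for a version with untuned constant step sizes.

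Several of our tools have precedents. Monotonicity of the update underlies [1] and [7]. Clipping has been used to protect asynchronous stochastic gradient descent from stragglers [11]. Our auxiliary sequence resembles the virtual iterates of [12], and is built from the play operator of hysteresis theory [13]. The induction on scales is in the spirit of De Giorgi's method. The lower bound uses standard barrier arguments for the heat equation, and is related to the fact that controlling the speed of a random walk can concentrate its distribution [14].

## III. Preliminaries

### A. Notation and terminology

Vectors are boldfaced, $|\mathbf w|$ is the entrywise absolute value, and $x_+=\max\{x,0\}$. The graph of $A\in\mathbb R_+^{N\times N}$ has an edge $i\to j$ of weight $a_{ij}$ whenever $a_{ij}>0$. We write $m$ for its number of edges, $d$ for its diameter, and $\kappa=\sum_{i,j}a_{ij}/\min_{a_{ij}>0}a_{ij}$.

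Assumption 1: $N\ge2$, the diagonal of $A$ is zero, and the graph of $A$ is strongly connected.

### B. Problem Statement

With $X=\mathrm{diag}(e^{\mathbf y})$, the entries of $XAX^{-1}$ are the *flows* $f_{ij}(\mathbf y)=a_{ij}e^{y_i-y_j}$. Let $r_i$ and $c_i$ be their row and column sums, and let $F$ be their total. Then $\nabla F=\mathbf r-\mathbf c$, and the balancing vectors are the minimizers of $F$, which exist under Assumption 1 [1, Lemma 1]. Denote the minimum by $F^*$. The product of the flows around a cycle does not depend on $\mathbf y$, so $F(\mathbf 0)/F^*\le\kappa$.

As in [4], [5], the vector $\mathbf y$ is *$\epsilon$-balanced* if
$$I(\mathbf y):=\|\mathbf r(\mathbf y)-\mathbf c(\mathbf y)\|_1/F(\mathbf y)\le\epsilon .$$
Always $I\le2$. We will use the following functions of $\mathbf y$:
$$g_i=y_i+\tfrac12\log\frac{c_i}{r_i},\qquad h_i=\frac{c_i-r_i}{c_i+r_i},\qquad \pi_i=\frac{r_i+c_i}{2F},\qquad P_{ij}=\frac{f_{ij}+f_{ji}}{r_i+c_i}.$$
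Here $g_i=\frac12\log\big(\sum_ka_{ki}e^{y_k}/\sum_ja_{ij}e^{-y_j}\big)$ does not depend on $y_i$, and $h_i=\tanh(g_i-y_i)$. The matrix $P$ is stochastic with stationary distribution $\boldsymbol\pi$, so it does not increase the norm of $L^2(\boldsymbol\pi)$.

Lemma 1: Let $\mathbf y'=\mathbf y+\mathbf w$ with $\|\mathbf w\|_\infty\le K$. For a constant $C$ depending only on $K$:

(a) $\pi_i(\mathbf y')\le C\pi_i(\mathbf y)$ and $P_{ij}(\mathbf y')\le CP_{ij}(\mathbf y)$;

(b) $|h_i(\mathbf y')-h_i(\mathbf y)|\le C\big(|w_i|+(P(\mathbf y)|\mathbf w|)_i\big)$;

(c) $\sum_{i,j}|f_{ij}(\mathbf y')/F(\mathbf y')-f_{ij}(\mathbf y)/F(\mathbf y)|\le C\sum_i\pi_i(\mathbf y)|w_i|$.

Proof: Each flow changes by a factor in $[e^{-2K},e^{2K}]$, which gives (a). Its absolute change is at most $Cf_{ij}(\mathbf y)(|w_i|+|w_j|)$. Normalizing two nonnegative vectors $\mathbf x,\mathbf x'$ to unit sum leaves them at $\ell_1$ distance at most $2\|\mathbf x'-\mathbf x\|_1/\|\mathbf x\|_1$. Apply this to the flows at node $i$ for (b), and to all flows for (c). ■

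### C. Asynchronous Model

Node $i$ updates at the times in a set $\mathcal T_i\subseteq\{0,1,\dots\}$. At such a time it reads $y_j^{(i)}(t)=y_j(t-\tau_j^{(i)}(t))$, where $\mathbf y(t)=\mathbf y(0)$ for $t<0$. The update times and the delays form the *schedule*. We make the same assumption on it as [1].

Assumption 2: There are integers $T_0,T_1\ge1$ such that every node updates at least once in any $T_0$ consecutive times, $0\le\tau_j^{(i)}(t)\le T_1$, and $\tau_i^{(i)}\equiv0$.

## IV. Algorithm and Convergence Analysis

### A. Algorithm Description

Fix a cap $M\in(0,\infty]$, and let $\mathrm{sat}$ be the projection onto $[-M,M]$.

**Algorithm 1: Asynchronous Balancing with Cap $M$.** Each node chooses $\alpha_i\in(0,1)$. If $t\notin\mathcal T_i$, then $y_i(t+1)=y_i(t)$. If $t\in\mathcal T_i$, the node computes its *target* $\tilde y_i(t)=g_i(\mathbf y^{(i)}(t))$ and sets
$$y_i(t+1)=y_i(t)+\alpha_i\,\mathrm{sat}\big(\tilde y_i(t)-y_i(t)\big).\tag{1}$$

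The algorithm of [1] is the case $M=\infty$. For every $M$, the right side of (1) is nondecreasing in the node's own value and in the values read. Adding a constant to all these values adds the same constant to the result. We call these two facts together *monotonicity*. They imply that the update is nonexpansive in the maximum norm.

### B. Convergence Analysis

Theorem 1: Let Assumptions 1 and 2 hold, let $M<\infty$, and let all $\alpha_i\in[\underline\alpha,\bar\alpha]\subset(0,1)$. There are constants $C$ and $p$, depending only on $\underline\alpha,\bar\alpha,M$ and $T_1$, such that for every $\mathbf y(0)$ and $\epsilon\in(0,1)$,
$$\big|\{t\ge0: I(\mathbf y(t))>\epsilon\}\big|\le C\,T_0^2\,\epsilon^{-p}\,\Delta,\qquad \Delta:=\log\frac{F(\mathbf y(0))}{F^*}.$$

In particular, from $\mathbf y(0)=\mathbf 0$ an $\epsilon$-balanced iterate is reached within $O(mT_0^2\epsilon^{-p}\log\kappa)$ arithmetic operations.

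Proof: Since $F(\mathbf y(t))$ may increase, we track $F$ along another sequence. There are four steps.

(i) We build a sequence $\mathbf z(t)$ that follows $\mathbf y(t)$ with slack $\rho$.

(ii) $F$ decreases along it, up to errors caused by oscillations of $\mathbf y$ larger than $2\rho$.

(iii) This decrease controls oscillations larger than $2\mu\rho$, for a constant $\mu<1$. Induction then controls all scales.

(iv) We pass from oscillations to imbalance.

Throughout, $C$ and $c$ are positive constants depending only on $\underline\alpha,\bar\alpha,M,T_1$. Put $s_i(\mathbf y)=\mathrm{sat}(g_i(\mathbf y)-y_i)$. This is a Lipschitz function of $h_i$, so Lemma 1(b) also holds for $s_i$. Moreover, $|h_i|\le C|s_i|$.

*Step (i):* Fix $0<\rho\le MT_1/2$. Let $\overline y_i(t)$ and $\underline y_i(t)$ be the largest and smallest values of $y_i$ on $[t-T_1,t]$. Define
$$\gamma_i(t)=\overline y_i(t)-\underline y_i(t)\le MT_1,\qquad v_i(t)=(\gamma_i(t)-2\rho)_+,$$
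$$\|\mathbf w\|_t^2=\sum_i\pi_i(\mathbf y(t))w_i^2,\qquad S(\rho)=\sum_{t\ge0}\|\mathbf v(t)\|_t^2 .$$

Let $\mathbf z(0)=\mathbf y(0)$. Given $\mathbf z=\mathbf z(t)$, write $s=s_i(\mathbf z)$ and set
$$z_i'=\begin{cases}z_i+\min\{\bar\alpha s,\ (\underline y_i(t)+\rho-z_i)_+\},&s\ge0,\\ z_i-\min\{\bar\alpha|s|,\ (z_i-\overline y_i(t)+\rho)_+\},&s<0.\end{cases}\tag{2}$$
Let $z_i(t+1)$ be the projection of $z_i'$ onto $[y_i(t+1)-\rho,\,y_i(t+1)+\rho]$, and put $\mathbf u(t)=\mathbf z(t+1)-\mathbf z(t)$.

By construction $\|\mathbf z(t)-\mathbf y(t)\|_\infty\le\rho$. Also $\|\mathbf y(t+1)-\mathbf y(t)\|_\infty\le M$. Hence Lemma 1 applies, with uniform constants, to any two values of $\mathbf y$ or $\mathbf z$ at times at most $T_1+1$ apart. We use this without further comment.

We claim that
$$|z_i(t)-y_i(t')|\le\rho+v_i(t),\qquad t-T_1\le t'\le t.\tag{3}$$
We may assume $t'\ge0$. Put $U=y_i(t')+\rho+v_i(t)$, so that $z_i(t')\le U$. At each time $\tau\in[t',t)$, (2) gives $z_i'\le\max\{z_i(\tau),y_i(t')+\rho\}$. The projection can raise this only to
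$$y_i(\tau+1)-\rho\le y_i(t')+\gamma_i(t)-\rho\le U.$$
By induction $z_i(t)\le U$. The lower bound is symmetric.

Let $\mathbf v^i$ be $\mathbf v(t)$ with its $i$-th entry set to zero, and define
$$\xi_i(t):=\max_\pm|s_i(\mathbf z(t)\pm\mathbf v^i)-s_i(\mathbf z(t))|\le C\,\big(P(\mathbf y(t))\mathbf v(t)\big)_i.\tag{4}$$
Thus $\|\boldsymbol\xi(t)\|_t\le C\|\mathbf v(t)\|_t$. For $t\in\mathcal T_i$, (3) and monotonicity give, with $\mathbf z=\mathbf z(t)$,
$$g_i(\mathbf z-\mathbf v^i)-\rho\le\tilde y_i(t)\le g_i(\mathbf z+\mathbf v^i)+\rho,\tag{5}$$
$$\big|y_i(t+1)-z_i-\alpha_is_i(\mathbf z)\big|\le\rho+\alpha_i\xi_i(t).\tag{6}$$

*Step (ii):* In this step $s_i,h_i,\pi_i$ are evaluated at $\mathbf z=\mathbf z(t)$. Suppose $u_i>0$. We claim that
$$u_i\le M\quad\text{and}\quad u_i\le\bar\alpha(s_i+\xi_i).\tag{7}$$
If $z_i(t+1)\le z_i'$, this follows from (2). Otherwise $z_i(t+1)=y_i(t+1)-\rho$, so $0<u_i\le y_i(t+1)-y_i(t)\le M$. Then $t\in\mathcal T_i$, and (6) gives $0<u_i\le\alpha_i(s_i+\xi_i)$.

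If $s_i>-M$, then $h_i\ge\tanh s_i\ge\tanh(u_i/\bar\alpha)-\xi_i$. If $s_i=-M$, then (7) forces $\xi_i\ge M$. Since $\bar\alpha<1$, in both cases $h_i\ge\tanh u_i+cu_i-C\xi_i$. Young's inequality now gives
$$\sinh(2u_i)(\tanh u_i-h_i)\le-cu_i^2+C\xi_i^2.$$
By symmetry this also holds when $u_i\le0$.

From $e^{u_i-u_j}\le\frac12(e^{2u_i}+e^{-2u_j})$ we get
$$\frac{F(\mathbf z+\mathbf u)}{F(\mathbf z)}-1\le\sum_i\frac{r_i(e^{2u_i}-1)+c_i(e^{-2u_i}-1)}{2F(\mathbf z)}=\sum_i\pi_i\sinh(2u_i)(\tanh u_i-h_i).$$
So $\log F(\mathbf z(t+1))-\log F(\mathbf z(t))\le-c\|\mathbf u(t)\|_t^2+C\|\mathbf v(t)\|_t^2$. Summing over $t$,
$$\sum_{t\ge0}\|\mathbf u(t)\|_t^2\le C\,(\Delta+S(\rho)).\tag{8}$$

*Step (iii):* Fix $i$ and $t$. Let $J$ be the set of nonnegative times in $[t-T_1,t+T_1]$, let $P=P(\mathbf y(t))$, and put
$$\omega=\omega_i(t)=\sum_{\tau\in J}\Big(|u_i(\tau)|+(P|\mathbf u(\tau)|)_i+(P\mathbf v(\tau))_i\Big).$$
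The key estimate is
$$\gamma_i(t)\le2\mu\rho+C\omega,\qquad\mu:=1-(1-\bar\alpha)^{T_1}<1.\tag{9}$$

Assume $\gamma_i(t)>0$, so that node $i$ updates at some time in $[t-T_1,t-1]$. Put $\hat z=z_i(t)$ and $\hat s=s_i(\mathbf z(t))$. By Lemma 1(b) and (4), for $\tau\in J$,
$$|z_i(\tau)-\hat z|+|s_i(\mathbf z(\tau))-\hat s|+\xi_i(\tau)\le C\omega.\tag{10}$$

We first show that $|\hat s|\le C\omega$. By symmetry let $\hat s\ge0$. By (6) and (10), every update of node $i$ during $J$ produces a value of at least
$$\hat z-\rho+\alpha_i\hat s-C\omega .$$
Therefore $y_i$ satisfies this lower bound throughout $[t,t+T_1+1]$. Take $\tau=t+T_1$. If $s_i(\mathbf z(\tau))<0$, then (10) gives $\hat s\le C\omega$. Otherwise, by (2) and (10), both $z_i'$ at time $\tau$ and $y_i(\tau+1)+\rho$ are at least $z_i(\tau)+\alpha_i\hat s-C\omega$. So is $z_i(\tau+1)$. Hence $\omega\ge u_i(\tau)\ge\alpha_i\hat s-C\omega$, and again $\hat s\le C\omega$.

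It follows that $|s_i(\mathbf z(\tau))|+\xi_i(\tau)\le C'\omega$ on $J$, for some constant $C'$. If $C'\omega\ge M$, then (9) follows from $\gamma_i(t)\le MT_1$. Otherwise the saturation in (4) is inactive. By (5) and (10), all values and all targets of node $i$ during $J$ then lie in one interval of length $2\rho+C\omega$.

An update moves the value at most a fraction $\bar\alpha$ of the way to its target. It therefore multiplies the distance to either endpoint of this interval by at least $1-\bar\alpha$. In $T_1$ steps the value can thus rise or fall by at most $\mu(2\rho+C\omega)$. This proves (9).

By (9), the Cauchy–Schwarz inequality, the $L^2(\boldsymbol\pi)$ bound on $P$, and (8),
$$S(\mu\rho)\le C\sum_t\|\boldsymbol\omega(t)\|_t^2\le C\sum_t\big(\|\mathbf u(t)\|_t^2+\|\mathbf v(t)\|_t^2\big)\le C_1(\Delta+S(\rho)),$$
where $C_1$ does not depend on $\rho$. The cap gives $S(MT_1/2)=0$. Hence, for $\rho_n=\mu^nMT_1/2$,
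$$\Delta+S(\rho_n)\le(1+C_1)^n\Delta.\tag{11}$$

*Step (iv):* For $\tau\in\mathcal T_i$, (6) and $|z_i(\tau+1)-y_i(\tau+1)|\le\rho$ give
$$|h_i(\mathbf z(\tau))|\le C_2\big(\rho+|u_i(\tau)|+\xi_i(\tau)\big).\tag{12}$$
Let $b_i(\tau)$ be the value of $\big(|c_i-r_i|-C_2\rho(c_i+r_i)\big)/F$ at $\mathbf z(\tau)$. Then $\sum_ib_i(\tau)=I(\mathbf z(\tau))-2C_2\rho$. By Lemma 1(c),
$$\sum_i|b_i(\tau+1)-b_i(\tau)|\le C\|\mathbf u(\tau)\|_\tau .$$
At an update time of node $i$, (12) gives $b_i(\tau)\le C\pi_i(\mathbf y(\tau))(|u_i(\tau)|+\xi_i(\tau))$.

Every node has an update time in $[t,t+T_0)$. Compare $b_i(t)$ with its value at that time and sum over $i$. Since Lemma 1(c) also gives $|I(\mathbf y(t))-I(\mathbf z(t))|\le C\rho$, we obtain
$$I(\mathbf y(t))\le C_3\rho+C\sum_{\tau=t}^{t+T_0-1}\big(\|\mathbf u(\tau)\|_\tau+\|\mathbf v(\tau)\|_\tau\big).$$
Together with (8) and (11), this yields
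$$\sum_{t\ge0}\big(I(\mathbf y(t))-C_3\rho_n\big)_+^2\le CT_0^2(1+C_1)^n\Delta .$$
Choose the least $n\ge0$ with $C_3\rho_n\le\epsilon/2$. The theorem follows with $p=2+\log(1+C_1)/\log(1/\mu)$. ■

Remark 1: (Parameters) The processors need not know $T_0$, $T_1$ or $\epsilon$. The exponent $p$ given by the proof grows exponentially with $T_1$, whereas the sequential algorithm achieves $p=2$ [5]. We do not know whether $p=2$ holds here.

## V. An Exponential Lower Bound without the Cap

Theorem 2: For every $\alpha\in(0,1)$ there are constants $T_0,T_1$ and $c>0$ with the following property. For infinitely many $N$, there are a matrix with $\log\kappa\le N$ and a schedule, satisfying Assumptions 1 and 2, for which Algorithm 1 with $M=\infty$, $\alpha_i\equiv\alpha$ and $\mathbf y(0)=\mathbf 0$ satisfies
$$I(\mathbf y(t))\ge1,\qquad\|\nabla F(\mathbf y(t))\|_2\ge\tfrac12\|\nabla F(\mathbf y(0))\|_2,\qquad F(\mathbf y(t))\ge e^{cN^{3/4}}F^*$$
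for all $0\le t\le\exp(cN^{1/8})$. Moreover, delays occur across only twenty edges, and every $t-\tau_j^{(i)}(t)$ is nondecreasing in $t$.

The second inequality concerns exactly the stopping criterion used in the experiments of [1].

The idea is to make the algorithm simulate a circuit. A chain of frequency doublers turns two exponentially slow pulses into an exponentially long train of fast pulses of large amplitude. We then join copies of this circuit, running out of phase, by very light edges. Because of the delays, the endpoints of such an edge always perceive it as light, although its true flow is periodically huge.

### A. Building Blocks

In this section $C$ depends only on $\alpha$. We take a large constant $j_0=j_0(\alpha)$ and an integer $k$ much larger than $j_0$, and put $\Lambda=k^6$. A value is *$\eta$-low* if it is at most $\eta$, and *$\eta$-high* if it is at least $\Lambda-\eta$. For now we allow loops, which count in both the row sum and the column sum. They preserve monotonicity and will be removed at the end.

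The network is an ordered list of *modules*. Each module has its own nodes and its own edges. These edges join its nodes to one another and to nodes of earlier modules, called its *inputs*. In the *ideal dynamics*, a node computes its target from the edges of its own module only. A module *ticks* when all its nodes update simultaneously without delay. The *residual* of a node is its target minus its value.

There are three types of module.

- The *ground* is one node with a loop of weight 1. Its value is always 0.
- A *line* with parameters $(\ell,b)$ has nodes $0,\dots,\ell-1$, and its input is numbered $\ell$. Consecutive nodes are joined by unit edges in both directions. Node 0, the output, has a loop of weight $b\ge0$.
- A *gate* with parameters $(L,L')$ has a central output node and three directed paths, called legs. Two legs, each with $L$ edges of weight $1/2$, lead from two inputs to the center. The third, with $L'$ unit edges, leads from the center to the ground.

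At an interior node of a line or a leg, the target is exactly the average of the two neighbors. At the output of a line the residual is $\chi(y_1-y_0)$, where
$$\chi(x)=\tfrac12\log\frac{b+e^x}{b+e^{-x}}.$$
This function is odd, and $\chi(x)=x$ if $b=0$. Differentiation shows that
$$\frac{x}{3(1+b)}\le\chi(x)\le\frac{3x}{1+b},\qquad0\le x\le1.\tag{13}$$
Ticks are monotone and fix constant vectors. Hence values that start in $[0,\Lambda]$ stay there, and we only consider such values.

Modules come in *levels* $j\in[j_0,k]$. A level-$j$ gate has $L=j^3$ and $L'=j^5$, and ticks at every step. For a level-$j$ line, put $\theta_j=\alpha2^j/(48j)$ and choose
$$(\ell,b)=\begin{cases}(\lceil\sqrt{\theta_j}\rceil,\ 0),&\theta_j\le112\Lambda^2,\\ (4\Lambda,\ \theta_j/(4\Lambda)-4\Lambda),&\text{otherwise.}\end{cases}$$
Then $\theta:=\ell(\ell+b)\in[\theta_j,4\theta_j]$ and $j^6\le\ell\le11\Lambda$. In the second case $6\ell\le b\le2^k$.

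A level-$j$ *latch* consists of $j$ level-$j$ lines in series, each output being the input of the next line. Its lines tick together. While the latch is *open*, they tick at every step. While it is *closed*, they tick only at multiples of $B=\lceil6\cdot10^4/\alpha\rceil$.

Lemma 2: A level-$j$ latch has the following properties, and the same properties with "high" in place of "low".

(a) If it is open for $2^j$ steps with an $\eta$-low input, then all its nodes end up $(\eta+\Lambda/j^2)$-low.

(b) Suppose all its nodes outside the first line are $\eta$-low. If it is then closed for at most $40\cdot2^j$ steps, its output stays $(\eta+\Lambda/j^2)$-low, whatever the input.

Proof: Let $Q(n)=n(n+b)/\theta$, so that $Q(0)=0$ and $Q(\ell)=1$. For $0\le R\le4\Lambda$, the profile $RQ$ has residual between $R/(3\theta)$ and $3R/\theta$ at every node of a line. Indeed, the residual equals $R/\theta$ at interior nodes, and also at the output if $b=0$. If $b>0$, then $RQ(1)\le R/\ell\le1$ and (13) applies.

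(a) We show by induction that after $s$ ticks, the $q$-th line from the input is bounded above by
$$\eta+R_q(s)(2-Q),\qquad R_q(s)=\Lambda2^{q-1}\Big(1-\frac{\alpha}{6\theta}\Big)^s.$$
This holds for $s=0$. The bounds for consecutive lines agree at their common node, and the first bound dominates the input. If $R_q(s)>4\Lambda$, the bound at $s+1$ is trivial. Otherwise a tick lowers the bounding profile by at least $\alpha R_q(s)/(3\theta)$, which suffices because $2-Q\le2$. At $s=2^j$, all values are at most $\eta+\Lambda2^je^{-2j}$.

(b) Ignore the first line and number the others $q=1,\dots,j-1$. Use the bounds
$$\eta+R_q(s)(1+Q),\qquad R_q(s)=\Lambda2^{-q}(1+3/\theta)^s.$$
They again agree at common nodes, and the first dominates every input in $[0,\Lambda]$. If $R_q(s)\ge\Lambda$, the next bound is trivial. Otherwise a tick raises the profile by at most $3R_q(s)/\theta$, as required. There are $s\le40\cdot2^j/B+1$ ticks, so $3s/\theta\le j/10+1$. The output is thus at most $\eta+\Lambda2^{1-j}e^{j/10+1}$.

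Both errors are below $\Lambda/j^2$ when $j_0$ is large. The statements for high values follow from the symmetry $y\mapsto\Lambda-y$ of a line. ■

Lemma 3: If both inputs of a level-$j$ gate are $\eta$-low for $2^j$ steps, its output is then $(\eta+3\Lambda/j^2)$-low. If one input is $\eta$-high for $2^j$ steps, the output is then $(\eta+3\Lambda/j^2)$-high.

Proof: By monotonicity it suffices to treat constant inputs $x_1,x_2\in[0,\Lambda]$. The gate has an equilibrium that is affine on each leg, with output
$$x=\frac{L'}{L+L'}\,L\log\frac{e^{x_1/L}+e^{x_2/L}}2 .$$
This satisfies $0\le\max\{x_1,x_2\}-x\le L+\Lambda L/L'\le2\Lambda/j^2$.

At distance $n$ from the center on a leg of length $l$, put $\psi=2-(n/l)^2\in[1,2]$. Adding $R\psi$ to the equilibrium, with $R\ge0$, makes every residual at most $-R/L'^2$. This follows from concavity on the legs and from monotonicity at the center. Subtracting $R\psi$ has the opposite effect. By induction, the distance to equilibrium after $s$ steps is at most $2\Lambda(1-\alpha/(2L'^2))^s$. For $s=2^j$ this is below $\Lambda/j^2$. ■

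### B. A Long-Lived Fast Clock

Call a node a *level-$j$ clock with $n$ periods and error $\eta$* if, measuring time in units of $2^j$ from some starting time, it is $\eta$-high on $10r+[0,1]$ and $\eta$-low on $10r+[3,4]$ for $r=0,\dots,n-1$. These intervals are its high and low *slots*.

*The source.* Connect three level-$k$ latches in series: ground, then $S_3$, $S_2$, $S_1$. The nodes of $S_1$ and $S_3$ start at $\Lambda$. All other nodes of the circuit start at 0. There is one exception: in every level-$k$ latch, including those added below, the first line starts with the affine profile between the initial values of its output and its input. Note that level-$k$ lines have $b>0$.

In units of $2^k$, keep $S_1,S_2,S_3$ closed until times $2,8,22$ respectively, and open thereafter. By Lemma 2, with errors $O(\Lambda/k^2)$:

- $S_3$ is high on $[0,22]$ and low from 23.
- $S_2$ is low on $[0,8]$, high on $[9,22]$, and low from 24.
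- $S_1$ is high on $[0,2]$, low on $[3,8]$, high on $[10,22]$, and low from 25.

Thus the output of $S_1$ is a level-$(k+1)$ clock with two periods.

*The doubler.* Take a level-$(j+1)$ clock with $n$ periods. In units of $2^j$ and modulo 20, it is high on $[0,2]$ and low on $[6,8]$. Feed it into three level-$j$ latches in series, closed except as listed. Lemma 2 gives their outputs in each period.

| Latch | Open on | High on | Low on |
|---|---|---|---|
| 1 | $[0,1]$, $[6,7]$ | $[1,6]$ | $[7,20]$ |
| 2 | $[1,2]$, $[11,12]$ | $[2,11]$ | $[12,21]$ |
| 3 | $[10,11]$, $[16,17]$ | $[11,16]$ | $[17,30]$ |

Feed latches 1 and 3 into a level-$j$ gate. By Lemma 3, its output is high on $10r+[15,16]$ and low on $10r+[18,19]$ for $r=0,\dots,2n-2$. It is therefore a level-$j$ clock with $2n-1$ periods. The error has grown by at most $9\Lambda/j^2$.

Apply the doubler for $j=k,k-1,\dots,j_0$. The resulting *circuit* has $\Theta(k^2\Lambda)=\Theta(k^8)$ nodes. Its final output is a level-$j_0$ clock with $2^{k+1-j_0}+1$ periods, so it runs for more than $2^k$ steps. Its error is at most $\eta:=C\Lambda/j_0$, where we take $C\ge1$.

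The next lemma will let us realize the ideal dynamics with weights that differ by much less than $e^\Lambda$.

Lemma 4: At all times, the values at the two ends of an edge of a level-$j$ module differ by at most $C\Lambda/j^3$.

Proof: We first show that the output of a line moves by at most $C\Lambda/\ell$ per tick, whatever its input.

Suppose $b=0$. Put $\phi_n=y_{n+1}-y_n$ and $a=1/(1-\alpha)$. We claim that
$$|\phi_n|\le\Lambda(n+a)/(\ell-1+a).$$
This holds initially, and it always holds for $n=\ell-1$. For $1\le n\le\ell-2$, a tick replaces $\phi_n$ by $(1-\alpha)\phi_n+\frac\alpha2(\phi_{n-1}+\phi_{n+1})$, which preserves the bound. It replaces $\phi_0$ by $(1-\frac{3\alpha}2)\phi_0+\frac\alpha2\phi_1$. This also preserves the bound, because $|1-\frac{3\alpha}2|a+\frac\alpha2(1+a)\le a$. The output moves by $\alpha|\phi_0|\le a\Lambda/\ell$.

Suppose $b>0$. We claim that $|y_n-y_0|\le W(n):=\Lambda n(2\ell-n)/\ell^2$. Again this holds initially, and always for $n=\ell$. After a tick, interior node $n$ is within $W(n)-\alpha\Lambda/\ell^2$ of the old output. By (13) and $b\ge6\ell$, the output moves by at most $3\alpha W(1)/(1+b)\le\alpha\Lambda/\ell^2$. This preserves the claim and gives the required bound.

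Next, suppose that a module's first tick moves each node by at most $V$, and that its inputs change by at most $V$ between consecutive ticks. By nonexpansiveness, every tick then moves each node by at most $V$.

Apply this first to gates, whose inputs are line outputs and the ground. Then apply it to lines, which tick at least every $B$ steps and whose inputs are the ground or outputs of level $j$ or $j+1$. The initial residuals are at most $C\Lambda/j^6$, so $V=C\Lambda/j^6$ works throughout level $j$.

At a tick, an interior node moves by $\alpha/2$ times the second difference at that node. Between ticks only the inputs change. So all second differences along level-$j$ lines and legs are always at most $C\Lambda/j^6$ in absolute value. Each edge of such a path lies in a stretch of $j^3$ consecutive edges, over which the average difference is at most $\Lambda/j^3$ in absolute value. Its own difference is therefore at most $\Lambda/j^3+j^3\cdot C\Lambda/j^6$. ■

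### C. Proof of Theorem 2

We add the delayed edges, choose the weights, and then estimate the imbalance.

*Step (i): Delayed edges.* Put $\sigma=2^{j_0}$. Move the origin of time to the start of the final clock. This is legitimate because the circuit uses no delays.

Take twenty copies of the circuit sharing one ground, with outputs $x_r^+$ and $x_r^-$ for $r=0,\dots,9$. All copies run identically until time $10\sigma$. Then the copy of $x_r^+$ pauses for $r\sigma$ steps, and that of $x_r^-$ pauses for $(r+7)\sigma$ steps. At every time in $[26\sigma,2^k]$ there is now an $r$ for which $x_r^+$ is $\eta$-high and $x_r^-$ is $\eta$-low.

Add ten *links* $x_r^+\to x_r^-$, of a weight $\vartheta_*$ chosen below. The ideal dynamics ignores them. Their endpoints read each other as follows.

- Node $x_r^+$ reads the most recent value that $x_r^-$ took in a high slot.
- Node $x_r^-$ reads the current value of $x_r^+$ until time $3\sigma$; this equals its own value. Afterwards it reads the most recent value that $x_r^+$ took in a low slot.

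These reads are in order and have delay at most $26\sigma$. Along the ideal trajectory, the flow that either endpoint perceives on its link is at most $\vartheta_*e^\eta$.

To cover the first $26\sigma$ steps, add a node $w$ with initial value $\Lambda/4$. Join it to the ground by edges of weight $\vartheta_*$ in both directions. It is idle before time $26\sigma$ and updates at every step afterwards. The ground is idle before time $27\sigma$ and updates at every step afterwards. By then $w$ has ideal value $(1-\alpha)^\sigma\Lambda/4\le\eta$. So whenever the ground updates, it too perceives flows of at most $\vartheta_*e^\eta$ on these edges.

Assumption 2 holds with $T_1=26\sigma$ and $T_0=B+27\sigma+1$.

*Step (ii): Weights.* Number the modules of one circuit $q=0,\dots,n$ in order, starting with the ground. Put $G_0=0$. For a level-$j$ module put $G_q=C\Lambda/j^3+k$, with $C$ from Lemma 4. Along the ideal trajectory, all flows of module $q$ lie in $[e^{-G_q},e^{G_q}]$.

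In every copy, multiply the weights of module $q$ by $\vartheta_q$, where
$$\vartheta_0=1,\qquad\vartheta_q=\vartheta_{q-1}e^{-G_{q-1}-G_q-2k},\qquad\vartheta_*=\vartheta_ne^{-G_n-\eta-2k}.$$
This does not change the ideal dynamics. Level $j$ has at most $7j$ modules, so
$$\log(1/\vartheta_*)\le C\Lambda/j_0+Ck^3\le\Lambda/8\tag{14}$$
when $j_0$ and then $k$ are large. In particular $\eta\le\Lambda/8$.

Consider an update along the ideal trajectory. Every perceived flow that the ideal dynamics ignores is at most $e^{-2k}$ times any flow of the node's own module. Including all these flows therefore changes the target by at most $Ne^{-2k}$. The true update is nonexpansive. Hence the true and ideal trajectories, started from the same point, differ up to time $2^k$ by at most $2^kNe^{-2k}\le1$ in the maximum norm.

*Step (iii): Imbalance.* Call the ten links and the edge from $w$ to the ground *special*. These eleven edges have no endpoints in common. On the true trajectory up to time $2^k$, every other edge has flow at most $e^2$. So if $H(t)$ is the total special flow,
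$$F(\mathbf y(t))=H(t)+O(N^2),\qquad\|\nabla F(\mathbf y(t))\|_1=2H(t)+O(N^2).$$

Put $H_0=\vartheta_*e^{\Lambda/4}$, which is at least $e^{\Lambda/8}$ by (14). For $t\le26\sigma$, the edge from $w$ has flow exactly $H_0$. For $26\sigma\le t\le2^k$, some link has flow at least $\vartheta_*e^{\Lambda-2\eta-2}\ge H_0$. Thus $I(\mathbf y(t))\ge1$ and $\|\nabla F(\mathbf y(t))\|_2\ge\sqrt2H_0-O(N^2)$ for all $t\le2^k$.

At time 0 the links have flow $\vartheta_*\le1$, so $\|\nabla F(\mathbf y(0))\|_2\le\sqrt2H_0+O(N^2)$. All weights are at most 1, so $F^*\le N^2$. Since $N=\Theta(k^8)$ and $\Lambda=k^6$, the three inequalities follow.

*Step (iv): Normalization.* Take two copies of the whole network with identical schedules and initial values. Replace each loop by two opposite edges of the same weight between the node and its twin, read without delay. Twins always have equal values, so the dynamics is unchanged and the estimates of Step (iii) persist. The diagonal is now zero, and there are twenty delayed edges. The graph is strongly connected, because every node can reach its ground and be reached from it, and the two grounds are joined.

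Finally, replace $a_{ij}$ by $f_{ij}(\mathbf y(0))$. This translates the trajectory so that it starts at $\mathbf 0$, and leaves all flows unchanged. The positive entries now lie in $[e^{-\Lambda},e^\Lambda]$, so $\log\kappa=O(\Lambda)\le N$. ■

Remark 2: (Scope) The constants $T_0$ and $T_1$ are very large and are chosen after $\alpha$. Theorem 2 says nothing about step sizes that are small relative to the delay bound, or about the random delays simulated in [1]. Its final clock moves by order $\Lambda$ in a bounded number of steps, which a constant cap forbids.

## VI. Application to Epidemic Control

Consider the mean-field susceptible-infected-susceptible model on a strongly connected contact network. It has infection rates $\beta_{ij}$, curing rates $\delta_i$ and unit curing costs $w_i>0$. The problem in [1] is to minimize $\mathbf w^\mathsf T\boldsymbol\delta$ subject to all eigenvalues of $[\beta_{ij}]-\mathrm{diag}(\boldsymbol\delta)$ having nonpositive real part. For $a_{ij}=w_i\beta_{ij}$, its optimal value is $F^*$ [15].

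Every $\mathbf y$ gives a profile $\delta_i(\mathbf y)=\sum_j\beta_{ij}e^{y_i-y_j}$ of cost $F(\mathbf y)$. This profile is feasible by the Perron–Frobenius theorem, since $e^{-\mathbf y}$ is a positive null vector of the matrix above.

Corollary 1: Let $\mathbf y(0)=\mathbf 0$ and $\epsilon\in(0,1)$.

(a) Under the hypotheses of Theorem 1, the profile $\boldsymbol\delta(\mathbf y(t))$ costs at most $1+\epsilon$ times the optimum at all but $O\big(T_0^2(d\log\kappa/\epsilon)^p\log\kappa\big)$ times.

(b) Without the cap, on the networks and schedules of Theorem 2, it costs at least $\exp(cN^{3/4})$ times the optimum for all $t\le\exp(cN^{1/8})$.

Proof: Part (b) is the third inequality of Theorem 2, with $w_i=1$.

For (a), let $\mathbf y^*$ minimize $F$, normalized so that $y_1^*=0$. On every edge $f_{ij}(\mathbf y^*)\le F(\mathbf 0)$, so $y_i^*-y_j^*\le\log\kappa$. Hence $\|\mathbf y^*\|_\infty\le d\log\kappa$. By nonexpansiveness, $\|\mathbf y(t)-\mathbf y^*\|_\infty\le d\log\kappa$ for all $t$. Convexity of $\log F$ now gives
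$$\log\big(F(\mathbf y(t))/F^*\big)\le I(\mathbf y(t))\,d\log\kappa .$$
Apply Theorem 1 with accuracy $\epsilon/(2d\log\kappa)$. ■

## References

[1] V. S. Mai and A. Battou, "Asynchronous distributed matrix balancing and application to suppressing epidemic," in *Proc. American Control Conf.*, 2019.

[2] E. E. Osborne, "On pre-conditioning of matrices," *J. ACM*, vol. 7, no. 4, pp. 338–345, 1960.

[3] R. Ostrovsky, Y. Rabani, and A. Yousefi, "Matrix balancing in $L_p$ norms: bounding the convergence rate of Osborne's iteration," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2017, pp. 154–169.

[4] J. M. Altschuler and P. A. Parrilo, "Near-linear convergence of the Random Osborne algorithm for matrix balancing," *Math. Program.*, vol. 198, 2023.

[5] X. Cai, J. M. Altschuler, and J. Diakonikolas, "Near-linear runtime for a classical matrix preconditioning algorithm," arXiv:2503.16312, 2025.

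[6] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[7] P. Tseng, D. P. Bertsekas, and J. N. Tsitsiklis, "Partially asynchronous, parallel algorithms for network flow and other problems," *SIAM J. Control Optim.*, vol. 28, no. 3, pp. 678–710, 1990.

[8] H. R. Feyzmahdavian and M. Johansson, "Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees," arXiv:2109.04522, 2021.

[9] X. Wu, C. Liu, S. Magnússon, and M. Johansson, "Delay-agnostic asynchronous coordinate update algorithm," in *Proc. Int. Conf. Machine Learning*, 2023.

[10] A. Nedić and A. Ozdaglar, "Convergence rate for consensus with delays," *J. Global Optim.*, vol. 47, no. 3, pp. 437–456, 2010.

[11] S. Erickson and M. Johansson, "Clipping makes distributed and federated asynchronous SGD robust to stragglers," arXiv:2606.13287, 2026.

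[12] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[13] M. A. Krasnosel'skii and A. V. Pokrovskii, *Systems with Hysteresis*. Springer, 1989.

[14] O. Gurel-Gurevich, Y. Peres, and O. Zeitouni, "Localization for controlled random walks and martingales," *Electron. Commun. Probab.*, vol. 19, 2014.

[15] V. S. Mai, A. Battou, and K. Mills, "Distributed algorithm for suppressing epidemic spread in networks," *IEEE Control Syst. Lett.*, vol. 2, no. 3, pp. 555–560, 2018.
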